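# The Complexity of Strong Lipschitz Stability for Polynomial Programs and Variational Inequalities under MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to decide whether a stationary solution of a polynomial program or variational condition, at which MFCQ holds, is locally unique and Lipschitz in the parameters. For canonical perturbations, the problem is coNP-complete. If each multiplier vanishes on at most $k$ active constraints, with $k\ge1$ fixed, it is polynomially equivalent to symbolic determinant identity testing. There is then a randomized polynomial test, while a deterministic one would imply circuit lower bounds. If the objective is tilted but the constraints follow a prescribed polynomial parametrization, the problem is complete for the universal theory of the reals, already for $k=1$. In that case we also show, without any complexity hypothesis, that criteria built from linear systems over the rational polynomials in the data need exponential size or degree. All these lower bounds hold for Euclidean projections onto convex sets given by linear or quadratic inequalities with a Slater point.

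**Key words.** Stationary solutions, strong Lipschitz stability, full stability, constant rank, polynomial identity testing, existential theory of the reals.

**AMS classification.** 90C31, 49J40, 68Q17, 90C60.

## 1 Introduction

Consider the canonically perturbed program

$$\mathrm P(a,b):\quad \min\{f(x)-\langle a,x\rangle \mid g(x)\le b\}, \tag{1}$$

where $f$ and $g=(g_1,\dots,g_m)$ are polynomials on $\mathbb R^n$. Its stationary solutions are the points $x$ which satisfy, with $h=Df$ and some multiplier $y$,

$$h(x)+Dg(x)^{\mathsf T}y=a,\qquad 0\le y\ \perp\ b-g(x)\ge0. \tag{2}$$

We admit any polynomial map $h$ in (2), so variational conditions are included. Let $X(p)$ be the set of solutions $x$ for $p=(a,b)$, and let $B$ be the closed unit ball.

A multifunction $\Gamma$ with $0\in\Gamma(0)$ is *strongly Lipschitz stable*, briefly *stable*, if for some $\varepsilon>0$ the map $p\mapsto\Gamma(p)\cap\varepsilon B$ is single-valued and Lipschitz near $p=0$. Inactive constraints do not affect this local property, so we work under the following hypothesis.

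> **General Assumption.** The origin solves the unperturbed problem, $g(0)=0$, and the Mangasarian–Fromovitz condition (MFCQ) holds: for $A=Dg(0)$, some $u$ satisfies $Au<0$.

The multipliers of the origin then form a polytope $Y^0$, and the multiplier map is locally bounded and upper semicontinuous. We measure degeneracy by

$$\kappa=\max_{y\in Y^0}\ \#\{i\mid y_i=0\}.$$

Thus $\kappa=0$ means linear independence of the gradients (LICQ) together with strict complementarity. Our aim is to find out how much effort is needed to recognize stability once $\kappa>0$.

Under LICQ, stability is understood through the work of Robinson [22] and Kojima [14]. Without LICQ, Robinson [23] found a projection onto a polyhedron that is not Lipschitz in its two parameters. Janin's constant rank condition [10], combined with MFCQ and a second-order condition, excludes such behavior [17, 21]. Exact characterizations for local minimizers use generalized derivatives [15, 3].

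For the map $X$, Klatte and Kummer [13] characterized the failure of the Lipschitz estimate by a condition on possibly unbounded sequences. They showed that no fixed number of derivatives at the solution decides stability. They removed the sequences when one constraint is quadratic and the others are linear, and asked about arbitrary quadratic constraints. These results leave open whether stability can be *verified* with reasonable effort, a question that also arises in feedback control [20].

Our answers, all under the General Assumption, are as follows.

- Stability of $X$ is coNP-complete (Theorem 3.1). In particular, instability always has a short rational certificate.
- For $\kappa\le k$, with $k\ge1$ fixed, stability of $X$ is polynomially equivalent to symbolic determinant identity testing (Theorem 3.2). A single dependent gradient thus leads from linear algebra to a central open problem of derandomization.
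- If the free right-hand side $b$ is replaced by a prescribed polynomial parametrization, stability is complete for the universal theory of the reals, even for $\kappa=1$ (Theorem 4.1). Corollary 4.2 separates the two perturbation models unconditionally.
- For projections onto affinely parametrized polyhedra, without tilts, one parameter always gives stability. With any fixed number $d\ge2$ of parameters, stability is coNP-complete (Theorem 4.3).

The hard instances in these statements are strongly convex programs. Their solutions are unique and continuous, and only the Lipschitz estimate is in question.

The closest complexity results known to us concern different difficulties. Coxson's theorem on P-matrices [7] gives coNP-hardness for nonmonotone complementarity problems, where uniqueness fails. Li, Liu and You [16] prove that Lipschitz constants of parametric quadratic programs with a fixed constraint matrix are hard to approximate; those constants are always finite. Bürgisser and Cucker [4] study Lipschitz continuity of functions given by real circuits.

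Section 2 derives an auxiliary finite criterion from [13]. Sections 3 and 4 treat canonical and prescribed perturbations. Section 5 contains specializations and a comparison with the upper Lipschitz property.

**Least distance problems.** By this we mean programs with $f(x)=\frac12\|x-\bar x\|^2$ and constraints that are affine or convex quadratic in $x$. By the General Assumption, such a problem has a Slater point for all small parameters. Its only stationary solution is the minimizer, which depends continuously on the parameters.

**Inputs and reductions.** Polynomials are given as lists of monomials with rational coefficients and unary exponents. The General Assumption, and the bound $\kappa\le k$ for fixed $k$, can be checked by linear programming. All reductions are many-one and run in polynomial time. The class $\forall\mathbb R$ consists of the problems reducible to the truth of universal sentences over the ordered field $\mathbb R$. It contains coNP. We use three reference problems.

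1. PARTITION asks whether positive integers $c_i$ admit signs $\epsilon_i=\pm1$ with $\sum c_i\epsilon_i=0$. It is NP-complete [9].

2. SDIT (symbolic determinant identity testing) asks whether $\det M(s)\equiv0$, where $M$ is a square matrix with affine entries. A *branching program* is a recursion $v_0=1$, $v_j=\sum_{i<j}\ell_{ij}(s)v_i$ for $j=1,\dots,N$, with affine $\ell_{ij}$. It computes the polynomial $v_N$. Determinants of affine matrices and branching programs can be converted into each other in polynomial time [19, 27]. Programs can be added, multiplied, and substituted for the coefficients $\ell_{ij}$ of another program, with polynomial growth in size.

3. POS asks whether a quartic form $F\not\equiv0$, given as a sum of squares of quadratic forms, is positive off the origin. It is $\forall\mathbb R$-complete. Indeed, by [24] it is $\forall\mathbb R$-complete to decide that given quadratic polynomials in $s$ have no common zero in the unit ball. Homogenize them with a variable $s_0$, append $s_0^2-\|s\|^2-s_*^2$ with a new variable $s_*$, and sum the squares.

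## 2 A Finite Form of the Singularity Condition

We first show that local solvability need not be tested separately. For later use, consider the more general system

$$h(x,z)+D_xg(x,z)^{\mathsf T}y=a,\qquad 0\le y\ \perp\ -g(x,z)\ge0, \tag{3}$$

with polynomial data and $z\in\mathbb R^d$. The General Assumption refers to $(a,z)=0$. Write $\widetilde X(p)$ for the set of solutions $x$, where $p=(a,z)$. System (2) is the special case with $z=b$ and constraint function $g(x)-b$.

**Lemma 2.1** *$\widetilde X$ is stable if and only if, for some $\varepsilon>0$,*

$$\varepsilon\|x'-x\|\le\|p'-p\|\quad\text{whenever } p,p'\in\varepsilon B,\ \ x\in\widetilde X(p)\cap\varepsilon B,\ \ x'\in\widetilde X(p')\cap\varepsilon B. \tag{4}$$

◇

The topological argument below is in the spirit of [14] and [2].

**Proof.** Necessity is clear. Assuming (4), we must find a solution in $\varepsilon B$ for each small $p$.

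Put $C(z)=\{x\mid g(x,z)\le0\}$. By MFCQ, $\operatorname{dist}(0,C(z))\to0$ as $z\to0$. Moreover, for some $\gamma$ we have $\|y\|\le\gamma\|D_xg(x,z)^{\mathsf T}y\|$ for all $y\ge0$ and all small $(x,z)$. For small $(w,z)$, each point $x\in C(z)$ nearest to $w$ is small and satisfies

$$w-x=D_xg(x,z)^{\mathsf T}y,\qquad 0\le y\perp -g(x,z)\ge0. \tag{5}$$

If $(x,y)$ and $(x',y')$ both satisfy (5) with small $x,x'$, Taylor's formula gives $\langle w-x,x'-x\rangle\le L\|y\|\|x'-x\|^2$ with a fixed $L$. Adding the symmetric inequality, we obtain

$$\|x'-x\|^2\le L(\|y\|+\|y'\|)\|x'-x\|^2.$$

Since $y,y'$ are small, $x=x'$. Hence the projection $P(w,z)$ is the only small solution of (5), and it is continuous near $(0,0)$.

Choose $\lambda>0$ so small that $(w^0,0)$, with $w^0=-\lambda h(0,0)$, lies in the interior of this neighborhood. Then $P(w^0,0)=0$. Define

$$G(w,z)=h(P(w,z),z)+\lambda^{-1}(w-P(w,z)).$$

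We have $G(w^0,0)=0$. If $G(w,z)=a$, then $x=P(w,z)$ belongs to $\widetilde X(a,z)$ and $w=x+\lambda(a-h(x,z))$. By (4), $G(\cdot,0)$ is therefore injective on a small closed ball around $w^0$, so its degree at $0$ is $\pm1$. The equation $G(w,z)=a$ remains solvable in this ball for small $(a,z)$. If the ball is small enough, $P(w,z)\in\varepsilon B$. □

Now return to (2). Let $A_i$ be the rows of $A$, let a subscript $J$ select the rows in $J$, and put

$$Q(y)=Dh(0)+\sum_i y_iD^2g_i(0).$$

**Theorem 2.2** (Klatte and Kummer [13, Thm. 3.1 and (16)]) *For $X$, estimate (4) fails for every $\varepsilon>0$ if and only if there are $u\ne0$, $y\in Y^0$ and sequences $x^k\to0$, $\alpha^k\in\mathbb R^m$ such that*

$$y_iA_iu=0,\quad \alpha_i^kA_iu\ge0\quad(\forall i),\qquad Q(y)u+Dg(x^k)^{\mathsf T}\alpha^k\to0. \tag{6}$$

◇

Let $\mathcal J$ be the family of index sets that contain the support of some $y\in Y^0$.

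**Proposition 2.3** *$X$ is stable if and only if both of the following conditions hold.*

**(R)** *$\operatorname{rank}Dg_J(x)\le\operatorname{rank}A_J$ for all $J\in\mathcal J$ and all $x\in\mathbb R^n$.*

**(T)** *For each vertex $y$ of $Y^0$, every solution $(u,\alpha)$ of the following system has $u=0$:*

$$Q(y)u+A^{\mathsf T}\alpha=0,\qquad y_iA_iu=0,\quad\alpha_iA_iu\ge0\quad(\forall i). \tag{7}$$

◇

Since minors are polynomials, (R) says that $Dg_J$ has constant rank near the origin. It is Janin's condition, restricted to $\mathcal J$. Condition (T) is the $TF$-injectivity of [13], restricted to vertices.

**Proof.** By Lemma 2.1 and Theorem 2.2, instability is equivalent to (6). If (T) fails, (6) holds with constant sequences.

Suppose that (R) fails for $J\supset\operatorname{supp}y$, and let $r=\operatorname{rank}A_J$. There are $x^k\to0$ such that the row space $W_k$ of $Dg_J(x^k)$ has dimension greater than $r$. The map

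$$\ker A_J\to\mathbb R^n/W_k,\qquad u\mapsto Q(y)u+W_k,$$

goes from dimension $n-r$ to a smaller dimension. So there are unit vectors $u^k\in\ker A_J$ and vectors $\alpha^k$ supported in $J$ with $Q(y)u^k+Dg(x^k)^{\mathsf T}\alpha^k=0$. Along a subsequence, $u^k\to u\in\ker A_J$, and (6) follows.

Conversely, assume (R) and (6). We show that (T) fails. Put $S=\operatorname{supp}y$, so that $A_Su=0$. Choose $I\subset S$ such that $A_I$ is a row basis of $A_S$. By (R), $Dg_I(x)$ is a row basis of $Dg_S(x)$ for small $x$.

Apply Carathéodory's theorem for cones modulo the row space of $Dg_S(x^k)$. Without changing $Dg(x^k)^{\mathsf T}\alpha^k$ or violating the sign conditions, we may assume that $\alpha^k$ is supported in $I\cup T$, where $T\cap S=\emptyset$ and $Dg_{I\cup T}(x^k)$ has independent rows. Passing to a subsequence, let $T$ be fixed. Condition (R) for $S\cup T$ shows that $A_{I\cup T}$ has independent rows too. Hence $\alpha^k$ converges to some $\alpha$, and (7) holds.

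Finally, take a vertex $y^*$ of $Y^0$ with support in $S$. Since $A^{\mathsf T}(y-y^*)=0$,

$$Q(y)u-Q(y^*)u=\lim_{t\to0}t^{-1}Dg(tu)^{\mathsf T}(y-y^*).$$

The vectors on the right lie in the row spaces of $Dg_I(tu)$, so their limit lies in that of $A_I$. Because $A_Iu=0$, the components $\alpha_I$ are unrestricted in sign. Adjusting them gives (7) for $y^*$ with the same $u\neq0$. □

**Remark 2.4** For least distance problems, $Q(y)$ is positive definite. Multiplying the first equation of (7) by $u$ shows that (T) holds. Stability of $X$ is then equivalent to (R). ◇

## 3 Canonical Perturbations

### 3.1 Unrestricted degeneracy

**Theorem 3.1** *Stability of $X$ is coNP-complete. It remains so for least distance problems with a unique multiplier, one ball constraint, and otherwise linear constraints.* ◇

**Proof.** We give certificates of instability. The vertices of $Y^0$ have polynomial bit size.

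If (R) fails, some minor of $Dg_J$ of order $\operatorname{rank}A_J+1$ is a nonzero polynomial. Its degree is at most $D=n\max_i\deg g_i$, so it is nonzero at a point of $\{0,\dots,D\}^n$. This point, the set $J$, and a vertex supported in $J$ form a certificate.

If (T) fails, fix the vertex and the signs of the $\alpha_i$ and $A_iu$, and scale one component of $u$ to $\pm1$. Then (7) becomes a solvable linear system, which has a solution of polynomial bit size. This proves membership in coNP.

For hardness we adapt the idea behind the hardness of degeneracy testing in linear programming [6]. Given an instance $c_1,\dots,c_N$ of PARTITION, consider, for $x=(x_0,\dots,x_N)$,

$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad \pm x_i-x_0\le0\ \ (i=1,\dots,N),\qquad \|x\|^2+\sum_{i=1}^Nc_ix_i\le0. \tag{8}$$

The direction $(2,-1,\dots,-1)$ verifies MFCQ. Thus $Y^0=\{0\}$, and $\mathcal J$ contains all index sets. The last constraint has gradient $c+2x$, where $c=(0,c_1,\dots,c_N)$. Hence (R) fails exactly when $c$ lies in a proper subspace spanned by gradients of linear constraints. These gradients together span $\mathbb R^{N+1}$, so the subspace may be taken to be a hyperplane $u^\perp$.

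If neither constraint of some pair $i$ is used in the spanning set, then $u$ is a multiple of the $i$-th unit vector, and $\langle c,u\rangle\ne0$. Otherwise $u$ is a multiple of $(1,\epsilon_1,\dots,\epsilon_N)$ with $\epsilon_i=\pm1$, and every sign vector occurs in this way. So (R) fails if and only if a partition exists. Remark 2.4 completes the proof. □

Instance (8) and the first certificate also show that verifying Janin's condition for quadratic constraints is coNP-complete.

### 3.2 Bounded degeneracy and identity testing

**Theorem 3.2** *For $\kappa=0$, stability of $X$ can be decided in polynomial time. For every fixed $k\ge1$, stability of $X$ for problems with $\kappa\le k$ is polynomially equivalent to SDIT. The equivalence already holds for least distance problems with $\kappa=1$ in which every constraint describes an ellipsoid.* ◇

The proof uses two model problems, which will be needed again in Section 4. Let $s\in\mathbb R^d$, $v=(v_0,\dots,v_N)$ and $\tau\in\mathbb R$. Given affine functions $\ell_{ij}$ and linear functions $\mu_j$, put

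$$c_j=v_j-\sum_{i<j}\ell_{ij}(s)v_i-\mu_j(s)\quad(j=1,\dots,N),\qquad c_+=v_N-\tau,\qquad c_-=-\tau. \tag{9}$$

The equations $c_1=\dots=c_N=0$ determine $v_1,\dots,v_N$ from $(s,v_0)$. In particular, they yield

$$v_N=e(s)v_0-\beta(s) \tag{10}$$

with certain polynomials $e$ and $\beta$. We suppose that $e(0)=0$.

*Polyhedral model.* The variable is $x=(v,\tau)$, and $s$ is a parameter. The constraint functions are those in (9).

*Ellipsoidal model.* The variable is $x=(s,v,\tau,r)$. The constraint functions are

$$g_0=\|x\|^2-r\qquad\text{and}\qquad \varphi+Cg_0,$$

where $\varphi$ runs through $s_1,\dots,s_d$ and the functions (9). The positive integer $C$ is chosen so that all Hessians are positive definite.

In both models, the constraints arising from $c_+$ and $c_-$ carry the indices $+$ and $-$.

**Lemma 3.3** *Both models have the following properties.*

(i) *Near the origin, the constraint gradients are independent if either $+$ or $-$ is omitted. The full family is independent if and only if $e(s)\ne0$.*

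(ii) *One can compute in polynomial time a point $\bar x$ for which the least distance problem satisfies the General Assumption and $Y^0$ is a segment. On this segment, $(y_+,y_-)=(t,1-t)$ with $0\le t\le1$, and all other components are at least $1$. In particular, $\kappa=1$.* ◇

**Proof.** (i) In the ellipsoidal model, subtract $C\,Dg_0$ from the other gradients. Then only $Dg_0$ has a nonzero entry in column $r$, and the rows of the $s_i$ eliminate the columns of $s$. So it suffices to treat the polyhedral model.

There, $c_1,\dots,c_N$ are triangular in $v_1,\dots,v_N$ with unit diagonal, and they do not contain $\tau$. Adding either $c_+$ or $c_-$ preserves independence. The common kernel of the gradients of $c_1,\dots,c_N,c_-$ is a line parametrized by $v_0$. On this line, the differential of $c_+$ has the value $e(s)v_0$.

(ii) In the ellipsoidal model, the $r$-direction verifies MFCQ. In the polyhedral model, choose $v_1,\dots,v_N,\tau$ successively large enough. By (i), $\ker A^{\mathsf T}$ is spanned by a vector $\lambda$ with $\lambda_+=1$. Column $\tau$ gives $\lambda_-=-1$. Put

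$$\bar y_+=0,\qquad\bar y_-=1,\qquad\bar y_i=1+|\lambda_i|\ \text{ otherwise},\qquad \bar x=A^{\mathsf T}\bar y.$$

Then $Y^0=\{\bar y+t\lambda\mid0\le t\le1\}$. □

**Proof of Theorem 3.2**

*Reduction to SDIT.* Let $\kappa\le k$. Each $J\in\mathcal J$ omits at most $k$ indices. So $\mathcal J$ can be listed by linear programming, and so can the vertices of $Y^0$, which are determined by their supports. At each vertex, (T) amounts to at most $2^k\cdot2n$ linear feasibility problems: choose a common weak sign of $\alpha_i$ and $A_iu$ for each $i$ with $y_i=0$, and one inequality $\pm u_j\ge1$. If (T) fails, output the $1\times1$ matrix $(1)$.

Otherwise choose, for each $J\in\mathcal J$, a set $I(J)\subset J$ indexing a row basis of $A_J$. Define

$$\Phi(x)=\sum_{J\in\mathcal J}\ \sum_{i\in J\setminus I(J)}\det\!\big(Dg_{I(J)\cup\{i\}}(x)\,Dg_{I(J)\cup\{i\}}(x)^{\mathsf T}\big).$$

All summands are nonnegative, and the rows of $Dg_{I(J)}$ stay independent near the origin. Hence (R) is equivalent to $\Phi\equiv0$. The entries of the Gram matrices have branching programs of polynomial size, and therefore so has $\Phi$. Convert this program to a determinant.

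If $\kappa=0$, LICQ holds and the sum is empty. Then only (T) has to be checked.

*Reduction from SDIT.* Given $M$, introduce a new variable $s_0$ and take a branching program for $e=s_0\det M(s)$. Form the ellipsoidal model with all $\mu_j=0$. By Lemma 3.3(ii), $\mathcal J$ consists of the full index set and the two sets obtained by deleting $+$ or $-$. By Lemma 3.3(i), (R) holds if and only if $e\equiv0$. Now apply Remark 2.4. □

**Corollary 3.4** (i) *For fixed $k$ and $\kappa\le k$, stability of $X$ has a randomized polynomial test which never rejects a stable problem.*

(ii) *Suppose that stability of $X$ for least distance problems over ellipsoids with $\kappa=1$ belongs to NP. Then $\mathrm{NEXP}\not\subset\mathrm{P/poly}$, or the permanent has no arithmetic formulas of polynomial size.* ◇

**Proof.** For (i), check (T) and evaluate $\Phi$ at a random point of a sufficiently large integer grid [26]. The hypothesis of (ii) puts SDIT in NP. Kabanets and Impagliazzo [11] proved that the stated alternative follows even if SDIT is in nondeterministic subexponential time. □

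**Comment.** Part (ii) applies to any system of sufficient conditions that has polynomially checkable certificates and covers all stable problems of this class. To our knowledge, the resulting alternative is unproved. For unrestricted $\kappa$, such a system would imply NP = coNP by Theorem 3.1.

## 4 Prescribed Parametrizations

We turn to system (3), in which the right-hand sides need not vary independently. An important special case is Robinson's setting

$$\min\{\tfrac12\|x-\bar x\|^2-\langle a,x\rangle\mid A(z)x\le b(z)\},\qquad A(\cdot),\ b(\cdot)\ \text{affine}. \tag{11}$$

We speak of stability *with tilts* for the map $(a,z)\mapsto\widetilde X(a,z)$, and of stability *without tilts* for $z\mapsto\widetilde X(0,z)$. For least distance problems, the former is full stability in the sense of [15].

### 4.1 Arbitrarily many parameters

**Theorem 4.1** *Stability with tilts for system (3) is $\forall\mathbb R$-complete. Both with and without tilts, stability is $\forall\mathbb R$-complete for each of the following classes, restricted to $\kappa=1$:*

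(i) *the problems (11);*

(ii) *least distance problems over ellipsoids in which $z$ consists of the right-hand sides of a specified subset of the constraints.* ◇

**Proof.** *Membership.* With tilts, stability means that (4) holds for some $\varepsilon>0$, by Lemma 2.1. For least distance problems without tilts, the same is true with $a=a'=0$, since the solution exists and is continuous.

We remove the quantifier on $\varepsilon$ by a standard device, cf. [4, 25]. With the multipliers as additional variables, (4) is a universal formula of polynomial length in one free variable $\varepsilon$. Let $E$ be the set of positive $\varepsilon$ that satisfy it. If $\varepsilon\in E$, then $(0,\varepsilon]\subset E$.

By quantifier elimination [1, Ch. 14], $E$ is described by the signs of integer polynomials whose degrees and coefficient bit sizes are at most $2^{l^{O(1)}}$, where $l$ is the input length. Their positive roots exceed $\varepsilon_0=2^{-2^{q(l)}}$ for a fixed polynomial $q$. Thus $E\ne\emptyset$ if and only if $\varepsilon_0\in E$. Since $\varepsilon_0$ arises from $1/2$ by $q(l)$ squarings, the latter is a universal sentence of polynomial length.

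*Hardness.* Let $F$ be an instance of POS in $d\ge2$ variables. Choose (9) so that

$$e(s)=\|s\|^6,\qquad\beta(s)=F(s)-\|s\|^6. \tag{12}$$

This needs only polynomially many equations. Each monomial of $F$ takes four, the first of which carries its coefficient in $\mu_j$. Each multiplication by $\|s\|^2$ takes $d+1$.

For (i), use the polyhedral model with $s=z$. For (ii), use the ellipsoidal model and let $z_i$ be the right-hand side of $s_i+Cg_0$. By Lemma 3.3(ii) and upper semicontinuity, for small parameters all multipliers other than $y_\pm$ are positive, and $y_++y_->0$. In both models the solution therefore satisfies

$$s=z,\qquad v_N=\|z\|^6(v_0+1)-F(z),\qquad\tau=\max\{0,v_N\}. \tag{13}$$

*Case 1: $F$ is positive off the origin.* Delete constraint $+$. The reduced problem satisfies LICQ and strict complementarity at its solution $0$, and its Lagrangian has a positive definite Hessian. By the implicit function theorem, its solution is analytic in $(a,z)$ and keeps all remaining constraints active. For small parameters, (10) gives

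$$v_N\le2\|z\|^6-F(z)\le0=\tau.$$

So the deleted constraint is satisfied. The solution of the full problem is thus analytic, and we have stability with and without tilts.

*Case 2: $F$ has a nontrivial zero.* Suppose that the solution for $a=0$ is $L$-Lipschitz near $z=0$. The unit sphere is connected and $F\not\equiv0$. Hence, for each small $\eta>0$, there is a unit vector $\theta$ with $F(\theta)=\eta^2$. Along $z=t\theta$, $\eta/2\le t\le2\eta$, formula (13) reads

$$v_N=t^6\psi(t),\qquad\psi(t)=v_0(t)+1-\eta^2/t^2.$$

The function $-\eta^2/t^2$ has derivative at least $1/(4\eta)$ on this interval, while $v_0$ is $L$-Lipschitz and $|v_0|\le2L\eta$. For small $\eta$, therefore, $\psi$ increases strictly from a negative to a positive value. Let $t^*$ be its zero.

For $t<t^*$, constraint $+$ is inactive and $y_+=0$. For $t>t^*$, constraint $-$ is inactive and $y_-=0$. Taking limits from both sides gives, at $t^*$, one multiplier with $y_+=0$ and one with $y_-=0$. They coincide by Lemma 3.3(i), since $e(t^*\theta)\ne0$. This contradicts $y_++y_->0$. Hence stability fails, with and without tilts. □

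The difference between the two perturbation models can also be expressed without complexity classes. Fix the dimensions and regard the real coefficients of a problem as its *data*. A *linear criterion of order $N$* is a finite Boolean combination of statements "the system $\Sigma$ is solvable". Here each $\Sigma$ consists of at most $N$ linear equations or weak or strict inequalities. Their coefficients and right-hand sides are polynomials over $\mathbb Q$ in the data, of degree at most $N$. The number of systems is not restricted.

**Corollary 4.2** (i) *For affine $h$ and quadratic $g$, stability of $X$ has a linear criterion of order $O(n+m)$.*

(ii) *For every $\nu\ge1$ there are dimensions $n,m,d=O(\nu)$ in which every linear criterion for stability of (11), with or without tilts, has order at least $2^{(\nu-1)/2}$.* ◇

**Proof.** (i) Use Proposition 2.3. Membership in $\mathcal J$, linear dependence, and the property of being the support of a vertex are expressed by linear systems. It suffices to test (R) on $\{0,\dots,n\}^n$. The vertex with support $S$ is $y_S=-(A_SA_S^{\mathsf T})^{-1}A_Sh(0)$. After clearing the positive denominator and fixing signs, (7) is a linear system with coefficients of degree at most $2m+1$.

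(ii) For $c\in\mathbb R$, let $F_c$ be the sum of the squares of

$$s_0s_1-cs_0^2,\qquad s_0s_{j+1}-s_j^2\ \ (j=1,\dots,\nu),\qquad4s_{\nu+1}^2-s_0^2.$$

A nontrivial zero has $s_0\neq0$, and one exists exactly when $c^{2^\nu}=1/2$. The polyhedral model for (12) has dimensions $O(\nu)$. Only the $\mu_j$ depend on $c$, and their degree in $c$ is at most two. By the proof of Theorem 4.1, the problem is unstable exactly for $c=\pm c^*$, where $c^*=2^{-1/2^\nu}$. By Eisenstein's criterion, $c^*$ has degree $2^\nu$ over $\mathbb Q$.

Solvability of a linear system depends only on the signs of the minors of its augmented matrix. In a criterion of order $N$, these minors are rational polynomials in $c$ of degree at most $2N^2$. If $2N^2<2^\nu$, each is either identically zero or nonzero at $c^*$. The criterion then gives the same answer throughout a neighborhood of $c^*$, a contradiction. □

Part (i) is a criterion without sequences for arbitrary quadratic constraints, as asked for in [13, Section 5.1].

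### 4.2 A fixed number of parameters

**Theorem 4.3** *Consider (11) without tilts. For $d=1$, it is always stable. For each fixed $d\ge2$, stability is coNP-complete.* ◇

**Proof.** The solution $x(z)$ is continuous and semialgebraic, and $\|x(z)\|=O(\|z\|)$ by Robinson's upper Lipschitz theorem [23]. If $d=1$, each component is $C^1$ on a punctured neighborhood of $0$, and its derivative has one-sided limits in $[-\infty,\infty]$. The growth bound makes these limits finite, so $x$ is Lipschitz near $0$.

*Membership.* Let $J$ be an index set, possibly empty, such that $\det(A_J(z)A_J(z)^{\mathsf T})\not\equiv0$. The projection $x^J(z)$ of $\bar x$ onto $\{x\mid A_J(z)x=b_J(z)\}$ and its multiplier $y^J(z)$ are rational functions. Let $Z_J$ be the open set on which this determinant is nonzero and all components of $y^J$ and $b-Ax^J$ that do not vanish identically are positive. Then $x=x^J$ on $Z_J$.

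Every solution has a multiplier whose support indexes independent rows. So the sets $Z_J$ cover a neighborhood of $0$ up to a proper algebraic subset. A segment not contained in that subset meets it in finitely many points. By continuity, $x$ is therefore Lipschitz near $0$ if and only if each $Dx^J$ is bounded on $Z_J$ near $0$.

A certificate of instability is thus a set $J$ for which

$$\forall\varepsilon>0\ \ \exists z\in Z_J:\qquad\|z\|<\varepsilon,\quad\varepsilon\|Dx^J(z)\|>1,$$

with the Frobenius norm. For fixed $d$, the polynomials in this sentence can be computed in polynomial time. Since the sentence has $d+1$ variables, it can also be decided in polynomial time [1].

*Hardness.* It suffices to treat $d=2$. Given an instance $c_1,\dots,c_N$ of PARTITION, write $t^+=\max\{0,t\}$ and define

$$\rho=|z_1|,\qquad t_1=z_2,\qquad\sigma_i=(3t_i+\rho)^+-(3t_i-\rho)^+-\rho,\qquad t_{i+1}=3t_i-2\sigma_i,$$

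$$\beta(z)=2\Big|\sum_ic_i\sigma_i\Big|+2\sum_ic_i(\rho-|\sigma_i|)-\rho.$$

Here $\sigma_i$ is the projection of $3t_i$ onto $[-\rho,\rho]$. The function $\beta$ is piecewise linear and positively homogeneous, and $\beta(1,1)=2\sum c_i-1>0$.

If there is no partition, replacing each $\sigma_i$ by a nearest point of $\{-\rho,\rho\}$ shows that $\beta\ge\rho$. If $\epsilon$ is a partition, then $z=(1,\,2\sum\epsilon_i3^{-i})$ gives $\sigma=\epsilon$ and $\beta(z)=-1$.

Write this computation as $u_j=L_j(u_1,\dots,u_{j-1},z)^+$, $j=1,\dots,K-1$, with linear forms $L_j$, so that $\beta$ becomes a linear form $\hat\beta(u,z)$. With a new variable $w$, put $L_K=z_1w-\hat\beta(u,z)$. Let $W$ bound the absolute values of the coefficients of $u$ in all $L_j$, and set

$$\gamma_K=1,\qquad\gamma_j=1+8W\sum_{l>j}\gamma_l.$$

The following problem in $x=(u,w)$ has the form (11) and polynomial size:

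$$\min\ \tfrac12\|x\|^2+\sum_j\gamma_ju_j\quad\text{s.t.}\quad-u_j\le0,\quad L_j-u_j\le0\quad(j=1,\dots,K).$$

The origin solves it for $z=0$, and MFCQ follows by choosing $u_1,\dots,u_K$ successively large. Denote the multipliers of the $j$-th pair by $y_j'$ and $y_j$. Stationarity reads

$$y_j'+y_j=\gamma_j+u_j+\sum_{l>j}\frac{\partial L_l}{\partial u_j}\,y_l,\qquad w=-z_1y_K.$$

For $\|x\|\le1/4$, backward induction gives $\gamma_j/2\le y_j'+y_j\le2\gamma_j$. Hence at least one constraint of each pair is active. That is, $u_j=L_j^+$ for all $j$, and $L_K=z_1w-\beta(z)$.

If there is no partition, then $L_K<0$ whenever $z_1\ne0$, so that $y_K=0$. Thus $w=0$ for all small $z$, and $x(z)$ is piecewise linear, hence Lipschitz.

If there is a partition, $\beta(1,\cdot)$ takes both signs. Being piecewise linear, it has a zero next to which it becomes negative at a linear rate. By homogeneity, for small $\eta>0$ there are points $z,z'$ of norm $O(\eta)$ with

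$$z_1=z_1'=\eta,\qquad\beta(z)=0,\qquad\beta(z')=-3\eta^2,\qquad\|z'-z\|=O(\eta^2).$$

At $z$, a positive $y_K$ would give $0\le u_K=L_K=-\eta^2y_K<0$. So $w(z)=0$. At $z'$ we have $L_K\ge-2\eta^2+3\eta^2>0$, whence $y_K'=0$, $y_K\ge1/2$ and $|w(z')|\ge\eta/2$. The solution is not Lipschitz near $0$. □

## 5 Specializations and Related Stability Concepts

### 5.1 Separable Constraints

For separable constraints, the identity test reduces to matroid intersection, as it does for matrix spaces generated by rank-one matrices [18].

**Corollary 5.1** *If each $g_i$ is a sum of univariate polynomials and $\kappa\le k$ with fixed $k$, then stability of $X$ can be decided in deterministic polynomial time.* ◇

**Proof.** By the proof of Theorem 3.2, it remains to compute $\max_x\operatorname{rank}Dg_J(x)$ for each $J\in\mathcal J$. Column $j$ depends only on $x_j$. Its values span the same space as the finite set $E_j$ of its coefficient vectors. Minors are multilinear in the columns. So the maximal rank is the largest size of an independent family with at most one vector from each $E_j$, and Edmonds' algorithm [8] finds it. □

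### 5.2 The Upper Lipschitz Property

The map $X$ is *locally upper Lipschitz* if $X(p)\cap\varepsilon B\subset L\|p\|B$ for some $\varepsilon,L>0$ and all small $p$. By [12, Thm. 8.24], see [13, Section 5.2], this fails exactly when (7) has, for some $y\in Y^0$, a solution with $u\ne0$ and

$$\alpha_i\ge0\ge A_iu\quad\text{whenever }y_i=0.$$

Unlike stability, this property depends only on first and second derivatives at the solution. Nevertheless, it is the harder one to decide unless $\forall\mathbb R=\mathrm{coNP}$.

**Theorem 5.2** *The local upper Lipschitz property of $X$ for programs (1) is $\forall\mathbb R$-complete, already for quadratic, not necessarily convex, $f$ and $g$.* ◇

**Proof.** The criterion just quoted proves membership. For hardness we encode singularity in an affine matrix family, cf. [5]. Given an instance $F$ of POS, write $F(t)+(\|t\|^2-1)^2=\det M(t)$ with affine $M$, and put

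$$S(t)=\begin{pmatrix}0&M(t)\\M(t)^{\mathsf T}&0\end{pmatrix}=S_0+\sum_{i=1}^dt_iS_i.$$

The program

$$\min\ \tfrac12\langle w,S_0w\rangle+\sum_i\tau_i\quad\text{s.t.}\quad\pm\tfrac12\langle w,S_iw\rangle-\tau_i\le0\quad(i=1,\dots,d)$$

satisfies the General Assumption. Its multipliers are the $y\ge0$ with $y_{i,+}+y_{i,-}=1$. The vector $t$ with components $t_i=y_{i,+}-y_{i,-}$ thus ranges over $[-1,1]^d$.

In (7), the $\tau$-part of $u$ must vanish, and its $w$-part must lie in $\ker S(t)$. Conversely, each such $u$ solves the system, including the additional sign conditions, with $\alpha=0$. So the property holds if and only if $\det M$ has no zero in the cube, that is, if and only if $F$ is positive off the origin. □

### 5.3 Nonlinear and Canonical Perturbations Together

The hardness in Theorem 4.1 depends on holding some right-hand sides fixed. To see this, replace $g(x,z)$ by $g(x,z)-b$ in (3), and let $\widehat X(a,b,z)$ be the resulting solution map.

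**Corollary 5.3** *$\widehat X$ is stable if and only if (T) holds for $z=0$ and*

$$\operatorname{rank}D_xg_J(x,z)\le\operatorname{rank}A_J\qquad\text{for all }J\in\mathcal J\text{ and all }(x,z). \tag{14}$$

*Theorems 3.1 and 3.2 remain valid for $\widehat X$.* ◇

**Proof.** Treat $z$ as a variable, add the constraints $z\le b'$, and extend $h$ by $d$ constant components $-\Lambda$. By linear programming, choose $\Lambda$ larger than all components of $D_zg(0,0)^{\mathsf T}y$, $y\in Y^0$. This gives a system of type (2) that satisfies the General Assumption.

The new multipliers are positive, so $\kappa$ is unchanged. Near the origin, the solutions are exactly the pairs $(x,b')$ with $x\in\widehat X(a,b,b')$. For this system, (R) becomes (14). In (7), the $z$-part of $u$ vanishes, and the additional equations are solved by the new, unrestricted components of $\alpha$. So (T) is unchanged, and Proposition 2.3 applies. The construction takes polynomial time, and $X$ is a special case of $\widehat X$. □

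**Example 5.4** Consider

$$\min\ \tfrac12\|x\|^2-\langle a,x\rangle\quad\text{s.t.}\quad-x_2\le b_1,\quad zx_1-x_2\le b_2.$$

Here $Y^0=\{0\}$, and the canonically perturbed problem for $z=0$ is stable. But (14) fails, so $\widehat X$ is not stable. Thus uniqueness of the multiplier does not suffice to pass from $X$ to $\widehat X$, contrary to the closing remark of the manuscript [13, Section 5.5]. ◇

## References

[1] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Second edition, Springer, Berlin, 2006.

[2] M. Benko and R.T. Rockafellar. Primal-dual stability in local optimality. arXiv:2401.00601, 2024.

[3] M. Benko and R.T. Rockafellar. Variational sufficiency and solution stability in optimization. arXiv:2602.18796, 2026.

[4] P. Bürgisser and F. Cucker. Exotic quantifiers, complexity classes, and complete problems. *Foundations of Computational Mathematics*, 9:135–170, 2009.

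[5] J.F. Buss, G.S. Frandsen and J.O. Shallit. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58:572–596, 1999.

[6] R. Chandrasekaran, S.N. Kabadi and K.G. Murty. Some NP-complete problems in linear programming. *Operations Research Letters*, 1:101–104, 1982.

[7] G.E. Coxson. The P-matrix problem is co-NP-complete. *Mathematical Programming*, 64:173–178, 1994.

[8] J. Edmonds. Matroid intersection. *Annals of Discrete Mathematics*, 4:39–49, 1979.

[9] M.R. Garey and D.S. Johnson. *Computers and Intractability.* Freeman, San Francisco, 1979.

[10] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Mathematical Programming Study*, 21:110–126, 1984.

[11] V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13:1–46, 2004.

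[12] D. Klatte and B. Kummer. *Nonsmooth Equations in Optimization.* Kluwer, Dordrecht, 2002.

[13] D. Klatte and B. Kummer. Strong Lipschitz stability of stationary solutions for nonlinear programs and non-polyhedral variational inequalities under MFCQ. Manuscript, 10 October 2003; our references use its numbering. A version appeared in *SIAM Journal on Optimization*, 16:96–119, 2005.

[14] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In S.M. Robinson, editor, *Analysis and Computation of Fixed Points*, pages 93–138. Academic Press, New York, 1980.

[15] A.B. Levy, R.A. Poliquin and R.T. Rockafellar. Stability of locally optimal solutions. *SIAM Journal on Optimization*, 10:580–604, 2000.

[16] X. Li, K. Liu and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.

[17] J. Liu. Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections. *SIAM Journal on Control and Optimization*, 33:1040–1060, 1995.

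[18] L. Lovász. Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática*, 20:87–99, 1989.

[19] M. Mahajan and V. Vinay. Determinant: combinatorics, algorithms, and complexity. *Chicago Journal of Theoretical Computer Science*, Article 5, 1997.

[20] P. Mestres, A. Allibhoy and J. Cortés. Regularity properties of optimization-based controllers. arXiv:2311.13167, 2023.

[21] D. Ralph and S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming*, 70:159–172, 1995.

[22] S.M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 5:43–62, 1980.

[23] S.M. Robinson. Generalized equations and their solutions. Part II: Applications to nonlinear programming. *Mathematical Programming Study*, 19:200–221, 1982.

[24] M. Schaefer. Realizability of graphs and linkages. In J. Pach, editor, *Thirty Essays on Geometric Graph Theory*, pages 461–482. Springer, New York, 2013.

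[25] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60:172–193, 2017.

[26] J.T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27:701–717, 1980.

[27] L.G. Valiant. Completeness classes in algebra. In *Proceedings of the 11th ACM Symposium on Theory of Computing*, pages 249–261, 1979.
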